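# A short proof that Kızılkale's polytopes have Gomory–Chvátal rank at least (1+1/5)(n−2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kızılkale defined polytopes $P_n\subseteq[0,1]^n$ and showed that their Gomory–Chvátal rank is at least $(1+1/6)n-4$. We give a self-contained proof from two short lemmas, which yields the stronger bound $(1+1/5)(n-2)$ for the same polytopes and every $n$.

## 1 Introduction

The rounding procedure of Gomory [5] and Chvátal [1] turns a rational polytope into its integer hull in finitely many rounds. The number of rounds needed is the rank of the polytope. Inside the 0/1-cube, Chvátal, Cook and Hartmann [2] found examples of rank $n$, and Eisenbrand and Schulz [4] found examples of rank $(1+\epsilon)n$. Pokutta and Stauffer [8] state the bound $(1+1/e)n-1$ for a deterministic family. Rothvoß and Sanità [9] reached $\Omega(n^2)$, and a recent preprint of Del Pia [3] gives a matching upper bound.

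Those lower bounds concern other polytopes than the explicit family $P_n$ of Kızılkale [6]. He proved $\operatorname{rank}(P_n)\ge(1+1/6)n-4$ through nine lemmas, one of them quoted from [7]. We prove $\operatorname{rank}(P_n)\ge(1+1/5)(n-2)$ with two, both proved here.

As in [6], we first keep the centre of the cube for about $n$ rounds and then follow a point down the diagonal. The first stage is the argument of [2]. In the second, we shrink the point by a fixed factor in each round, an idea of Pokutta and Stauffer [8] (see also [9, Lemma 3]). Our contribution is Lemma 2, which justifies this step for $P_n$ by checking the sign of a single coefficient of the cut.

## 2 Preliminaries

For a nonempty rational polytope $Q\subseteq\mathbb R^n$ and $v\in\mathbb Z^n$, put $\mu_Q(v)=\lfloor\max_{x\in Q}v^tx\rfloor$. The Gomory–Chvátal closure of $Q$ is

$$Q'=\{x\in\mathbb R^n : v^tx\le\mu_Q(v)\ \text{ for all } v\in\mathbb Z^n\}.\tag{1}$$

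It is again a rational polytope [10], and $Q_I\subseteq Q'\subseteq Q$, where $Q_I=\operatorname{conv}(Q\cap\mathbb Z^n)$. Write $Q^{(0)}=Q$ and $Q^{(k+1)}=(Q^{(k)})'$. The rank of $Q$ is the least $k$ with $Q^{(k)}=Q_I$. The unit vectors are $e_1,\dots,e_n$.

Fix $d\le n$. Let $H_k$ be the set of points of $\{0,\frac12,1\}^d\times\{0\}^{n-d}$ that have more than $k$ coordinates equal to $\frac12$.

**Lemma 1** (cf. [2, Lemma 7.2]). *If a rational polytope $Q$ contains $H_0$, then $H_k\subseteq Q^{(k)}$ for every $k\ge0$.*

*Proof.* Assume $H_k\subseteq R:=Q^{(k)}$, and take $x\in H_{k+1}\subseteq R$ and $v\in\mathbb Z^n$. If $v^tx$ is an integer, then $v^tx\le\mu_R(v)$. Otherwise $v^tx+\frac12$ is an integer, and some $i$ has $x_i=\frac12$ and $v_i\ne0$. Both points $x\pm\frac12e_i$ lie in $H_k\subseteq R$, and one of them has value at least $v^tx+\frac12$. So again $v^tx\le\mu_R(v)$. Hence $x\in R'$. □

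## 3 Polytopes $P_n\subseteq[0,1]^n$ with rank at least $(1+1/5)(n-2)$

### 3.1 Definition of $P_n$

Write $n=2m+1$ or $n=2m+2$, and let $d=2m+1$. Put

$$C=[0,1]^d\times\{0\}^{n-d},\qquad u=e_1+\dots+e_d,\qquad c=e_1+\dots+e_{2m}+m\,e_d.$$

Let $S$ be the set of vertices $y$ of $C$ with $c^ty=m$. The polytope of [6] is

$$P_n=\{x\in C:\ \|x-y\|_1\ge\tfrac12\ \text{ for every vertex } y\notin S \text{ of } C\}.\tag{2}$$

This agrees with definitions (3) and (4) of [6]. Indeed, on $C$ we have $\|x-y\|_1=\sum_{y_i=0}x_i+\sum_{y_i=1}(1-x_i)$, so the constraints in (2) are the linear inequalities used there.

Two facts are immediate from (2):

- The integer points of $P_n$ are exactly the points of $S$.
- $H_0\subseteq P_n$, since a point with a coordinate $\frac12$ has distance at least $\frac12$ from every vertex.

### 3.2 Analysis

**Lemma 2.** *Let $m\ge1$ and let $Q$ be a rational polytope containing $S$. Suppose that $s\ge2$ and $s':=(1+\frac1m)s\le3$. If $u/s\in Q$, then $u/s'\in Q'$.*

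*Proof.* Fix $v\in\mathbb Z^n$ and let $\mu=\mu_Q(v)$. We must show that $v^tu\le s'\mu$. Write

$$u=e_d+a+b,$$

where the 0/1 vector $a$ marks $m$ largest entries among $v_1,\dots,v_{2m}$, and $b$ marks the other $m$. The points $e_d,a,b$ lie in $S$, so $v^te_d$, $v^ta$ and $v^tb$ are integers not exceeding $\mu$.

If every entry marked by $a$ is positive, then $\mu\ge v^ta\ge m$. Since $u/s\in Q$,

$$v^tu<s(\mu+1)\le s\left(1+\tfrac1m\right)\mu=s'\mu .$$

Otherwise no entry marked by $b$ is positive, so $v^tb\le0$. Since $0\le s'-2\le1$,

$$v^tu\le v^te_d+v^ta+(s'-2)\,v^tb\le s'\mu .\qquad\square$$

**Theorem 1.** *For every positive integer $n$,*

$$\operatorname{rank}(P_n)\ \ge\ (1+1/5)(n-2)\ >\ (1+1/6)n-4 .$$

*Proof.* The two bounds differ by $n/30+8/5>0$. The first bound is trivial for $n\le2$, so assume $m\ge1$. Let $k=\lfloor 2m/5\rfloor$ and $s_j=2(1+\frac1m)^j$. Then

$$2=s_0\le\dots\le s_k\le2\exp(2/5)<3 .$$

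Since $u/2\in H_{2m}$, Lemma 1 gives $u/s_0\in P_n^{(2m)}$. Every closure of $P_n$ contains $S$, so $k$ applications of Lemma 2 give $u/s_k\in P_n^{(2m+k)}$. This point is not in $(P_n)_I=\operatorname{conv}S$, because $c^tu/s_k=3m/s_k>m$. Therefore

$$\operatorname{rank}(P_n)\ge2m+k+1>\tfrac{12}{5}\,m\ge\tfrac65\,(n-2).\qquad\square$$

### 3.3 Discussion

The splitting $u=e_d+a+b$ comes from [6, Lemma 4]. There it is used, with an exchange argument, to bound $v^tu$ by two or three times the optimum over the integer hull. The cuts are then treated according to three ranges of that optimum, and the point $u/3$ of the integer hull serves as a barrier.

Lemma 2 replaces all of this (Lemmas 3–7 of [6]). It works with the right-hand side $\mu$ of the cut itself and asks only whether the $m$-th largest of $v_1,\dots,v_{2m}$ is positive. If it is, then $\mu\ge m$, and rounding down costs a factor of at most $1+1/m$. If it is not, the three integer points $e_d,a,b$ already show that $u/s'$ satisfies the cut, whatever the sign of $\mu$. The multiplicative step also accounts for the better constant.

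Lemma 1 applies to $P_n$ directly. So we need neither the result of [7] on the closures of an auxiliary polytope nor a comparison lemma to transfer it. Even $n$ needs no separate argument, because the zero coordinate is simply carried along. Unlike the treatment of the family in [8], the proof sets up no general lower-bound method and optimizes no parameter of the polytope.

## 4 Conclusion

The theorem of [6] follows, with $1/5$ in place of $1/6$, from Lemmas 1 and 2 and the definition of the closure. For $n\ge3$, the same proof applies to every rational polytope that contains $S\cup H_0$ and whose integer points satisfy $c^tx\le m$. We do not determine the exact rank of $P_n$.
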